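# Does Full Conformalization Pay Off in α-Allocation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-level allocation (COLA; Xu et al., 2025) divides a miscoverage budget $\alpha$ among $K$ conformal prediction sets so that their intersection is small. The plug-in version, COLA-e, can undercover. Validity is restored either by sample splitting (COLA-s) or, at much greater computational cost, by full conformalization (COLA-f). We ask whether this cost buys smaller sets. An exact identity for the expected size of COLA-f yields an oracle inequality that needs neither a stable optimizer nor a unique oracle allocation. In regression, the worst limiting excess size over all choices of scores equals the expected volume of the labels with density zero. When the oracle allocation is unique and regular, the excess sizes of COLA-e, COLA-f and evenly split COLA-s have order $n^{-2/3}$ and stand in the ratio $-3:1:2^{2/3}$, whatever the distribution and the number of scores. An uneven split then matches COLA-f, and averaging allocations over further splits beats it by any constant factor. When two oracle allocations tie, the excess size can have order $n^{-1/2}$ for COLA-f while being $O(1/n)$ for COLA-s.

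## 1 Introduction

Conformal prediction converts a nonconformity score into a prediction set whose coverage holds for every data distribution. Let $Z_i=(X_i,Y_i)$, $i\in[n+1]$, be i.i.d. from a law $P$ on $\mathbb R^d\times\mathbb R$. The first $n$ pairs form the hold-out data, and $Y_{n+1}$ is to be predicted. When several pretrained scores $S_1,\dots,S_K$ are available, Xu et al. (2025) propose to calibrate score $k$ at miscoverage $\alpha_k$ and intersect the resulting sets. The allocation is chosen from
$$\Theta=\{\boldsymbol\alpha\in\mathbb R^K:\boldsymbol\alpha\ge0,\ \textstyle\sum_k\alpha_k=\alpha\}$$
to minimize the average size of the intersection.

COLA-e uses the same data to choose and to calibrate, and so loses the finite-sample guarantee. COLA-s regains it by splitting the data. COLA-f regains it by repeating the optimization for every candidate label, with that label added to the sample. In the experiments of Xu et al., COLA-f takes more than a thousand times as long as COLA-s. Its motivation is to avoid the efficiency lost by splitting, but its size is not analyzed, and this is listed as an open problem.

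We study a sharper question: **how much of the gap in size between COLA-s and COLA-e does full conformalization recover?** The difficulty is that one added point can move the minimizer of a piecewise constant objective a long way. Different labels may then be judged by different allocations, so COLA-f need not resemble any single intersection. We avoid tracking these changes by writing the expected size as an importance-weighted in-sample average under a single fit.

Our results are the following.

- COLA-f exceeds the oracle size by $O(\sqrt{K/n})$ when the reciprocal conditional density is square integrable and the oracle size has finite slope in $\alpha$. It is asymptotically optimal in the sense of Xu et al. under a positive density and a nonemptiness condition (Theorems 1 and 2).
- Positivity is necessary. The worst limiting excess size is exactly the expected volume of the labels with density zero (Theorem 3).
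- With a unique regular oracle, COLA-f recovers the universal fraction $(2^{2/3}-1)/(2^{2/3}+3)\approx13\%$ of the gap between evenly split COLA-s and COLA-e. The rest is due to COLA-e overspending its budget. Simple splitting schemes do better than COLA-f (Theorem 4).
- With tied oracles, COLA-f can converge at a slower rate than COLA-s, even for two residual scores (Theorem 5).

### 1.1 Related Work

The closest work after Xu et al. (2025) is Liang, Zhu and Barber (2024). They fully conformalize the score selection rule of Yang and Kuchibhotla (2025), and prove asymptotic optimality under regularity conditions that make the competitive models give nearly the same set. Earlier size guarantees for full conformal prediction control the effect of the added point on the fit (Lei, Robins and Wasserman, 2013; Burnaev and Vovk, 2014; Lei et al., 2018). Theorem 1 requires neither property.

Li et al. (2026) prove a shifted oracle inequality for a learned sequential allocation, and Lützow et al. (2026) use scenario optimization to calibrate several parameters without splitting. Dhillon, Deligiannidis and Rainforth (2024) study the expected size of split conformal sets. These results do not cover COLA-f.

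Our proofs build on three existing ideas.

1. Expected size is an integrated probability of covering false values. This is due to Pratt (1961), and Tibshirani, Barber and Ramdas (2026) develop the corresponding testing view of conformal efficiency.
2. Minimizers such as the shortest interval have cube-root asymptotics (Chernoff, 1964; Kim and Pollard, 1990; see Grübel, 1988, for the length). In one dimension, the factor 3 in our Lemma 3 is a known identity for Brownian motion with parabolic drift (Groeneboom, 2011; Pimentel, 2014).
3. Averaging cube-root estimators over blocks reduces their variance (Shi, Lu and Song, 2018; Banerjee, Durot and Sen, 2019).

### 1.2 Organization and Notation

**Organization.** Section 2 determines when COLA-f attains the oracle size. Section 3 compares it with splitting, and Section 4 concludes. The remaining proofs are in the Supplementary Material.

**Notation.** Fix $\alpha\in(0,1)$, and put $N=n+1$ and $r=\lfloor\alpha N\rfloor$. Write $\mathbf S=(S_1,\dots,S_K)$, and let $F_k$ be the distribution function of $S_k(Z_1)$. Vector inequalities are coordinatewise. The empirical measure of $Z_1,\dots,Z_N$ is $P_N$, and $\nu_N=P_N-P$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable, and $\lesssim$ hides a constant independent of the sample size.

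The size $|\cdot|$ of a set of labels is a finite measure of total mass $M$. In classification it is counting measure. In regression it is Lebesgue measure restricted to a bounded window, which need not contain the support of $Y$.

## 2 Efficiency of Full Conformalization

### 2.1 Allocations as Threshold Vectors

For $\mathbf t\in(-\infty,\infty]^K$, define
$$C(x;\mathbf t)=\{y:\mathbf S(x,y)\le\mathbf t\},\qquad \ell(x,\mathbf t)=|C(x;\mathbf t)|,\qquad \Lambda(\mathbf t)=\mathbb E\,\ell(X_1,\mathbf t),$$
$$I_{\mathbf t}(z)=\mathbb 1\{\mathbf S(z)\le\mathbf t\},\qquad c_{\mathbf t}(z)=\sum_k\mathbb 1\{S_k(z)>t_k\}.$$
Thus $Pc_{\mathbf t}$ is the budget that $\mathbf t$ spends. Let $q_k(u)$ be the $(1-u)$ quantile of $F_k$, and let $\mathcal L(\mathbf u)=\Lambda(q_1(u_1),\dots,q_K(u_K))$. An *oracle allocation* minimizes $\mathcal L$ over $\Theta$. The oracle size at budget $a$ is
$$\mathcal L^*(a)=\inf\{\Lambda(\mathbf t):Pc_{\mathbf t}\le a\},$$
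with $\mathcal L^*(a)=M$ for $a<0$. We abbreviate $\mathcal L^*=\mathcal L^*(\alpha)=\inf_\Theta\mathcal L$.

The three procedures are as follows.

- **COLA-e** takes $t_k$ to be the $\lfloor\alpha_k(n+1)\rfloor$-th largest hold-out value of $S_k$, or $\infty$ if this rank is zero. It chooses $\boldsymbol\alpha\in\Theta$ to minimize $\sum_{i\le n}\ell(X_i,\mathbf t)$.
- **COLA-s** runs COLA-e on $n_{\rm tu}$ observations and keeps only the allocation. It recomputes the thresholds on the other $n_{\rm cal}$ observations.
- **COLA-f** adds the candidate $(X_N,y)$ to the data and takes $t_k$ to be the $(\lfloor\alpha_kN\rfloor+1)$-th largest of the $N$ values of $S_k$. It chooses $\boldsymbol\alpha\in\Theta$ to minimize $\sum_{i\le N}\ell(X_i,\mathbf t)$, and retains $y$ if $\mathbf S(X_N,y)\le\mathbf t$.

Write $\widehat C^{\rm e},\widehat C^{\rm s},\widehat C^{\rm f}$ for the resulting sets at $X_N$. The last two have coverage at least $1-\alpha$ (Xu et al., 2025, Theorems 3 and 4). The *excess size* of a procedure is $\mathbb E|\widehat C|-\mathcal L^*$.

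We break ties in COLA-f by taking the lexicographically smallest threshold vector. On a sample of size $N$, the fit $\widehat{\mathbf t}$ is then the lexicographically smallest solution of
$$\min_{\mathbf t}\ P_N\ell(\cdot,\mathbf t)\quad\text{subject to}\quad P_Nc_{\mathbf t}\le\alpha.\tag{1}$$
Indeed, the thresholds of every allocation are feasible in (1). Conversely, a feasible $\mathbf t$ lies above the thresholds of any allocation with $\alpha_k\ge P_N(S_k>t_k)$ for all $k$. The fit is symmetric in the $N$ observations.

### 2.2 COLA-f: A Size Identity and an Oracle Inequality

Let $Q=P_X\otimes|\cdot|$, so that $\Lambda(\mathbf t)=QI_{\mathbf t}$. The Lebesgue decomposition provides a function $w$ with values in $[0,\infty]$ such that $P(w=\infty)=0$ and $dQ=w\,dP$ on $\{w<\infty\}$. If $Y$ has conditional density $p(y\mid x)$, then $w=1/p$ inside the window and $w=0$ outside. Set
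$$V_0=Q(w=\infty),$$
the expected volume of the labels with density zero. For $T\in(0,\infty]$, let $w_T=w\mathbb 1\{w<T\}$.

**Proposition 1 (Size identity).** *Let $\widehat{\mathbf t}$ be the fit (1) on the true sample $Z_1,\dots,Z_N$. Then*
$$\mathbb E\big|\widehat C^{\rm f}\cap\{y:w(X_N,y)<T\}\big|=\mathbb E\,P_N(w_TI_{\widehat{\mathbf t}}).\tag{2}$$
*In particular, $\mathbb E|\widehat C^{\rm f}|=\mathbb E\,P_N(wI_{\widehat{\mathbf t}})$ if $V_0=0$.*

*Proof.* The left side is the integral over $z\in\{w<T\}$, with respect to $Q$, of the probability that the candidate $z$ is retained. Changing measure from $Q$ to $P$ turns it into $\mathbb E[w_T(Z_N)I_{\widehat{\mathbf t}}(Z_N)]$. By symmetry of the fit, $Z_N$ can be replaced by any $Z_i$. Averaging over $i$ gives (2). ∎

The right side of (2) involves only one fit, so uniform convergence applies. Let
$$B=\sup_{s>0}\frac{\mathcal L^*(\alpha-s)-\mathcal L^*(\alpha)}{s}.$$
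Since $\mathcal L^*(\cdot)$ is bounded and monotone, $B$ is finite for almost every $\alpha$.

**Theorem 1 (Efficiency of COLA-f).**

*(1) There is a universal constant $C_0$ such that, for all $P$, all scores, and all $n,K,T$,*
$$\mathbb E|\widehat C^{\rm f}|-\mathcal L^*\le Q(w\ge T)+C_0\big(\|w_T(Z_1)\|_2+M+B\big)\sqrt{K/n}.$$

*(2) If $P$ and the scores are fixed and $\mathcal L^*(\cdot)$ is left-continuous at $\alpha$, then*
$$\limsup_n\mathbb E|\widehat C^{\rm f}|\le\mathcal L^*+V_0.$$

For example, if $p(y\mid x)\ge p_0>0$ on the window, the excess size is at most $C_0(\sqrt{M/p_0}+M+B)\sqrt{K/n}$. Ties among scores and multiple oracle allocations are allowed.

Xu et al. define asymptotically optimal allocation through the size conditional on the hold-out data. Conditional statements about full conformal methods do not follow automatically from marginal ones (Bian and Barber, 2023). We obtain one under the following conditions.

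**Assumption 1.**

(a) Each $F_k$ is continuous, and $V_0=0$.

(b) For $P_X$-almost every $x$, the size $\ell(x,(q_k(u_k))_k)$ is bounded away from zero for $\mathbf u$ in some neighborhood of the set of oracle allocations. The bound and the neighborhood may depend on $x$.

When sizes are continuous in $\mathbf u$, part (b) only says that the oracle sets have positive size.

**Theorem 2 (Asymptotically optimal allocation).** *For fixed $P$ and scores satisfying Assumption 1,*
$$\mathbb E\big[|\widehat C^{\rm f}|\bigm|Z_1,\dots,Z_n\big]\to\mathcal L^*\quad\text{in }L^1.$$
*Hence COLA-f satisfies Definition 1 of Xu et al. (2025).*

### 2.3 COLA-f: Labels Outside the Support

The term $V_0$ cannot be removed. Scores that agree on the data may disagree on labels that never occur. Such a label can break the tie in favor of a score that covers it.

**Theorem 3 (Cost of labels with density zero).** *In the regression setting, let $P$ be any atomless law. For every $K\ge2$ and $\epsilon\in(0,1)$ there are $K$ scores, with continuous $F_k$ and with $\mathcal L^*(\cdot)$ continuous at $\alpha$, such that*
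$$\liminf_n\mathbb E|\widehat C^{\rm f}|\ge\mathcal L^*+(1-\epsilon)(1-1/K)V_0.$$
*If $V_0>0$, the same scores give $\mathbb E|\widehat C^{\rm s}|\to\mathcal L^*$ as $n_{\rm tu},n_{\rm cal}\to\infty$.*

Together with Theorem 1(2), this identifies the worst case exactly. Over finite families of scores for which $\mathcal L^*(\cdot)$ is continuous at $\alpha$, the supremum of the limiting excess size is $V_0$.

## 3 Full Conformalization versus Sample Splitting

### 3.1 A Unique Oracle Allocation

In this section $P$ and the scores are fixed. Write $U_k=1-F_k(S_k)$ and $\ell_{\mathbf u}(x)=\ell(x,(q_k(u_k))_k)$.

**Assumption 2.**

(a) Each $F_k$ is continuous, and $w$ is bounded.

(b) The oracle allocation $\boldsymbol\alpha^*$ is unique, and its support $\mathcal A$ has at least two elements. For $\boldsymbol\alpha^*+\mathbf v\in[0,1)^K$,
$$\mathcal L(\boldsymbol\alpha^*+\mathbf v)=\mathcal L^*-\lambda\mathbf 1^\top\mathbf v+\boldsymbol\gamma^\top\mathbf v+\tfrac12\mathbf v^\top H\mathbf v+o(\|\mathbf v\|^2).$$
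Here $\lambda>0$, $\gamma_k=0$ for $k\in\mathcal A$, and $\gamma_k>0$ otherwise. The matrix $H$ is positive definite on
$$\mathcal H=\{\mathbf h:\mathrm{supp}(\mathbf h)\subset\mathcal A,\ \mathbf 1^\top\mathbf h=0\}.$$

(c) The map $\mathbf u\mapsto\ell_{\mathbf u}(x)$ is Lipschitz near $\boldsymbol\alpha^*$, uniformly in $x$.

(d) For distinct $j,k\in\mathcal A$, $P(|U_j-\alpha_j^*|\le\delta,\ |U_k-\alpha_k^*|\le\delta)=o(\delta)$ as $\delta\to0$.

Part (b) is the usual second-order condition with strict complementarity, and it permits sparse allocations. The multiplier $\lambda$ is the size saved per unit of additional budget. Part (c) resembles the Lipschitz conditions of Xu et al. and is intended for regression. Part (d) holds if each pair $(U_j,U_k)$ has a bounded density near $(\alpha_j^*,\alpha_k^*)$.

Let $\mathbb B(\mathbf h)=\sum_{k\in\mathcal A}\mathbb B_k(h_k)$, where the $\mathbb B_k$ are independent standard two-sided Brownian motions. Define
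$$\boldsymbol\tau=\arg\min_{\mathbf h\in\mathcal H}\big\{\tfrac12\mathbf h^\top H\mathbf h+\lambda\mathbb B(\mathbf h)\big\},\qquad\kappa=\tfrac12\mathbb E[\boldsymbol\tau^\top H\boldsymbol\tau].$$
Lemma 3 shows that $0<\kappa<\infty$.

We also consider a variant $\widehat C^{{\rm s},b}$ of COLA-s. It divides the tuning data into $b$ equal blocks, runs COLA-e on each block, and averages the $b$ allocations before calibrating. The average lies in $\Theta$ and is independent of the calibration data, so the union bound gives coverage at least $1-\alpha$. The case $b=1$ is COLA-s.

**Theorem 4 (Exact excess sizes).** *Under Assumption 2,*
$$\mathbb E|\widehat C^{\rm e}|-\mathcal L^*\sim-3\kappa\,n^{-2/3},\qquad\mathbb E|\widehat C^{\rm f}|-\mathcal L^*\sim\kappa\,n^{-2/3}.$$
*If $b$ is fixed, $n_{\rm tu}\to\infty$ and $n_{\rm cal}/n_{\rm tu}^{2/3}\to\infty$, then*
$$\mathbb E|\widehat C^{{\rm s},b}|-\mathcal L^*\sim\kappa\,b^{-1/3}n_{\rm tu}^{-2/3}.$$
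*Moreover, the thresholds $\widehat{\mathbf t}^{\rm e}$ of COLA-e overspend the budget:*
$$\sum_k\mathbb P\big(S_k(Z_N)>\widehat t^{\,\rm e}_k\big)-\alpha\sim\frac{4\kappa}{\lambda}\,n^{-2/3}.$$

The limits are collected below.

| Procedure | Finite-sample validity | Excess size in units of $\kappa n^{-2/3}$ |
|---|---|---|
| COLA-e | No | $-3$ |
| COLA-s, even split | Yes | $2^{2/3}\approx1.59$ |
| COLA-f | Yes | $1$ |
| COLA-s, $n_{\rm cal}\sim n^{5/6}$ | Yes | $1$ |
| The same, averaged over $b$ blocks | Yes | $b^{-1/3}$ |

COLA-e loses one unit by misallocating the budget and gains four by overspending it. Full conformalization gives back all four. An uneven split achieves the same leading term with a single optimization, and eight blocks halve it.

**Remark 1.** Take $Y\sim\mathcal N(0,1)$, $S_1=y$, $S_2=-y$, the window $[-5,5]$ and $\alpha=0.1$. Assumption 2 holds with $\lambda=1/\varphi(z)$, where $z$ is the 95% normal quantile and $\varphi$ is the normal density. Chernoff's distribution has variance approximately $0.2636$ (Groeneboom and Wellner, 2001), so Brownian scaling gives $\kappa\approx0.2636\,\{4/(z\varphi(z)^2)\}^{1/3}\approx1.61$. The two tails are disjoint here, and COLA-e undercovers by about $0.66\,n^{-2/3}$ to leading order.

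### 3.2 Tied Oracle Allocations

Without uniqueness, splitting can improve the rate as well as the constant. Take $\alpha=0.1$, $X\in\{0,1\}$, the window $[-6,6]$, and the residual scores
$$S_1(x,y)=|y-x|,\qquad S_2(x,y)=|y+x|.$$
For $0\le\epsilon\le10^{-3}$, define $P_\epsilon$ by spreading the following masses uniformly over the indicated sets.

- On $X=0$, put masses $0.37$, $0.06$, $0.01$ and $0.06$ on $|Y|\in[0,2]$, $(2,3]$, $(3,5]$ and $(5,6]$, respectively.
- On $X=1$, put mass $1/2-11\epsilon$ on $|Y|\le1/2$ and mass $11\epsilon$ on $1/2<|Y|\le6$.

The two predictors thus agree where the noise is large and disagree where it is small.

**Theorem 5 (A slower rate than splitting).** *Under $P_\epsilon$, evenly split COLA-s has excess size $O(1/n)$. If $\epsilon>0$, then*
$$\mathbb E|\widehat C^{\rm f}|-\mathcal L^*\sim\frac{0.03-\epsilon}{0.03+\epsilon}\cdot\frac1{\sqrt{2\pi\epsilon n}}.$$
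*If $\epsilon=0$, then $\mathcal L^*=5$ and $\liminf_n\mathbb E|\widehat C^{\rm f}|\ge6$.*

For $\epsilon>0$, $\|w(Z_1)\|_2$ has order $\epsilon^{-1/2}$, while $M$ and $B$ stay bounded. Theorem 1(1) is therefore sharp in both $n$ and $\|w(Z_1)\|_2$.

## 4 Conclusion and Future Work

COLA-f attains the oracle size without any stability assumption when all labels have positive density, and it can fail to do so otherwise. In regular problems, its advantage over COLA-s disappears at leading order once the split is made uneven. With tied oracles, it can be worse by an order of magnitude in $n$.

Three limitations remain. We have not shown that the dependence on $K$ in Theorem 1 is sharp, or that Assumption 1(b) is needed. Theorem 4 holds for a fixed distribution, and averaging allocations is not justified when there are several oracles, so a rule that adapts to ties would be useful. Finally, our criterion is expected size under marginal coverage. A small calibration set makes coverage more variable, and the comparison may change under training-conditional guarantees.

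# Supplementary Material

## A Technical Proofs

### A.1 Proof of Theorem 1

We use a standard maximal inequality, derived after the main argument.

**Lemma 1.** *For $p\ge2$ and measurable $\phi\ge0$,*
$$\Big\|\sup_{\mathbf t}|\nu_N(\phi I_{\mathbf t})|\Big\|_p\le C_p\sqrt{\frac KN}\,\big\|(P_N\phi^2)^{1/2}\big\|_p,\qquad\Big\|\sup_{\mathbf t}|\nu_N\ell(\cdot,\mathbf t)|\Big\|_p\le C_pM\sqrt{\frac KN},$$
*where $C_p$ depends only on $p$.*

*Proof of Theorem 1.* Since $P(w_TI_{\mathbf t})\le\Lambda(\mathbf t)$, Proposition 1 and Lemma 1 give
$$\mathbb E|\widehat C^{\rm f}|\le Q(w\ge T)+\mathbb E\Lambda(\widehat{\mathbf t})+C_2\|w_T(Z_1)\|_2\sqrt{K/N}.\tag{3}$$

Put $\eta=\sqrt{K\alpha/N}$ and fix $\epsilon>0$. For each $j\ge1$ with $j\eta\le\alpha$, choose a deterministic $\mathbf t^{(j)}$ such that
$$Pc_{\mathbf t^{(j)}}\le\alpha-j\eta,\qquad\Lambda(\mathbf t^{(j)})\le\mathcal L^*(\alpha-j\eta)+\epsilon.$$
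For larger $j$, take $\mathbf t^{(j)}=(\infty,\dots,\infty)$, which is always feasible in (1).

Because $0\le c_{\mathbf t}\le K$, the variance of $c_{\mathbf t^{(j)}}(Z_1)$ is at most $K\alpha$. By Chebyshev's inequality, $\mathbf t^{(j)}$ is infeasible with probability at most $j^{-2}$. The first feasible index $J$ therefore satisfies $\mathbb EJ\le1+\sum_{j\ge1}j^{-2}<3$. Comparing $\widehat{\mathbf t}$ with $\mathbf t^{(J)}$ and using Lemma 1, we obtain
$$\mathbb E\Lambda(\widehat{\mathbf t})\le\mathbb E\mathcal L^*(\alpha-J\eta)+\epsilon+2C_2M\sqrt{K/N}.$$

The first term is at most $\mathcal L^*+3B\eta$. Substituting into (3) and letting $\epsilon\to0$ proves part (1).

For part (2), $J\eta\to0$ in probability, so bounded convergence gives $\mathbb E\mathcal L^*(\alpha-J\eta)\to\mathcal L^*$. In (3), let $n\to\infty$ with $T$ finite, and then let $\epsilon\to0$ and $T\to\infty$. ∎

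*Proof of Lemma 1.* Lower orthants in $\mathbb R^K$ have VC dimension $K$. For a finitely supported probability measure $R$ with $R\phi^2>0$, apply the VC covering bound (VW, Theorem 2.6.4) under the measure $\phi^2R/R\phi^2$. This covers $\{\phi I_{\mathbf t}\}$ by at most $(C_1/\epsilon)^{2K}$ balls of $L^2(R)$-radius $\epsilon(R\phi^2)^{1/2}$, with $C_1$ universal. The uniform entropy integral is thus $O(\sqrt K)$, and VW, Theorem 2.14.1, gives the first inequality.

For the second, apply the first with $\phi=1$ to the vectors $\mathbf S(X_i,y)$ for each fixed $y$. Then integrate over $y$ using Minkowski's inequality. ∎

### A.2 Proof of Theorem 2

**Level coordinates.** The following conventions apply whenever the $F_k$ are continuous and $V_0=0$. Each $U_k=1-F_k(S_k)$ is uniform under $P$. The equality $S_k=q_k(U_k)$ holds $P$-almost everywhere, and hence $Q$-almost everywhere. We may therefore index a threshold $t_k$ that is a quantile, a sample value or $\infty$ by its level $u_k=1-F_k(t_k)$. Outside null sets,
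$$I_{\mathbf u}=\mathbb 1\{\mathbf U\ge\mathbf u\},\quad c_{\mathbf u}=\sum_k\mathbb 1\{U_k<u_k\},\quad\ell_{\mathbf u}(x)=|\{y:\mathbf U(x,y)\ge\mathbf u\}|.$$
In particular, $Pc_{\mathbf u}=\mathbf 1^\top\mathbf u$, and $\mathcal L(\mathbf u)=P(wI_{\mathbf u})$ extends continuously to $[0,1]^K$. It follows that $\mathcal L^*(\cdot)$ is continuous at $\alpha$.

*Proof of Theorem 2.* Take $n$ large enough that $r<n$, and let
$$\mathcal F=\Big\{\mathbf t:\sum_{i\le n}c_{\mathbf t}(Z_i)\le r\Big\}.$$
Let $\mathbf t^0$ and $\mathbf t^-$ be the lexicographically smallest minimizers over $\mathcal F$ of $\sum_{i\le n}\ell(X_i,\mathbf t)$ and $\sum_{i\le N}\ell(X_i,\mathbf t)$, respectively. Put $\ell^-=\ell(X_N,\mathbf t^-)$.

Suppose $y\in C(X_N;\mathbf t^-)$. The feasible set in (1) for this candidate contains $\mathbf t^-$ and is contained in $\mathcal F$. Its fit is therefore $\mathbf t^-$, and $y$ is retained. This proves the first inequality in
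$$\ell^-\le|\widehat C^{\rm f}|,\qquad\ell^-\le\ell(X_N,\mathbf t^0).\tag{4}$$
The second follows by adding the optimality inequalities of $\mathbf t^0$ and $\mathbf t^-$.

Each of $\widehat{\mathbf t},\mathbf t^0,\mathbf t^-$ minimizes an objective that, after normalization, converges uniformly in probability to $\Lambda$. Any fixed $\mathbf t$ with $Pc_{\mathbf t}<\alpha$ is feasible for all three problems with probability tending to one. Each minimizer has exactly $r$ exceedances, so its levels sum to $\alpha+o_p(1)$. By continuity and compactness, the three level vectors approach the set of oracle allocations in probability, and their values of $\Lambda$ tend to $\mathcal L^*$ in $L^1$. Assumption 1(b) then gives
$$\lim_{\delta\downarrow0}\limsup_n\mathbb P(\ell^-<\delta)=0.\tag{5}$$

Fix $\delta>0$, and define
$$\phi(s)=\frac{M-s}{\max(s,\delta)}\quad(0\le s\le M),\qquad\psi_{\mathbf u}=wI_{\mathbf u}\,\phi(\ell_{\mathbf u}).$$
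The function $\phi$ is bounded, Lipschitz and nonincreasing. If $\mathbf u'\le\mathbf u\le\mathbf u''$, then
$$wI_{\mathbf u''}\phi(\ell_{\mathbf u'})\le\psi_{\mathbf u}\le wI_{\mathbf u'}\phi(\ell_{\mathbf u''}).$$
The $L^1(P)$ width of this bracket is at most a constant, depending on $\delta$ and $M$, times $\mathcal L(\mathbf u')-\mathcal L(\mathbf u'')$. A fine grid thus gives finitely many arbitrarily narrow brackets, and so $\mathbb E\sup_{\mathbf u}|\nu_N\psi_{\mathbf u}|\to0$.

Let $\widehat{\mathbf u}$ be the levels of $\widehat{\mathbf t}$. Since $P\psi_{\mathbf u}=P[\ell_{\mathbf u}\phi(\ell_{\mathbf u})]\le M-\mathcal L(\mathbf u)$, symmetry yields
$$\mathbb E\psi_{\widehat{\mathbf u}}(Z_N)=\mathbb EP_N\psi_{\widehat{\mathbf u}}\le M-\mathcal L^*+o(1).$$
For a lower bound, change measure from $P$ to $Q$ in $Z_N$ and keep only the labels in $C(X_N;\mathbf t^-)$. Their fit is $\mathbf t^-$, so
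$$\mathbb E\psi_{\widehat{\mathbf u}}(Z_N)\ge\mathbb E[\ell^-\phi(\ell^-)]\ge M-\mathbb E\ell^--M\,\mathbb P(\ell^-<\delta).$$
With (5), these two bounds give $\liminf_n\mathbb E\ell^-\ge\mathcal L^*$.

We also have $\limsup_n\mathbb E|\widehat C^{\rm f}|\le\mathcal L^*$ by Theorem 1(2), and $\mathbb E\ell(X_N,\mathbf t^0)\to\mathcal L^*$. Both nonnegative differences in (4) therefore tend to zero in $L^1$. Conditioning on the hold-out data shows that $\mathbb E[|\widehat C^{\rm f}|\mid Z_1,\dots,Z_n]-\Lambda(\mathbf t^0)\to0$ in $L^1$, which proves the theorem. ∎

### A.3 Proof of Theorem 3

Since $P$ is atomless, there is a measurable $\sigma(x,y)\in[0,1]$ that is uniform under $P$. Let $\mathcal N=\{w=\infty\}$, with sections $\mathcal N_x$. On $\mathcal N$, define
$$\rho(x,y)=|\mathcal N_x\cap(-\infty,y]|\,/\,|\mathcal N_x|,$$
with $\rho=0$ if $|\mathcal N_x|=0$. This function is uniformly distributed on each section of positive size.

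Let $\mathcal N_0=\mathcal N\cap\{\rho\le\epsilon\}$, and divide the rest of $\mathcal N$ into blocks $\mathcal N_1,\dots,\mathcal N_K$ using equal subintervals for $\rho$. Redefine $\sigma=\rho/\epsilon$ on the $P$-null set $\mathcal N_0$. With $\theta=1-2\alpha/3$, set
$$S_k=\begin{cases}0&\text{on }\mathcal N_k,\\ \theta&\text{on }\mathcal N_j,\ j\in[K]\setminus\{k\},\\ \sigma&\text{elsewhere.}\end{cases}$$

Outside the $K$ blocks, $C(x;\mathbf t)$ is $\{\sigma\le\min_kt_k\}$. Denote the $Q$-measure of this part by $\chi(\min_kt_k)$. The function $\chi$ is continuous, because $Q\ll P$ off $\mathcal N$ and $\rho$ is uniform on sections.

For $\mathbf t\ge0$, block $j$ is included exactly when $t_k\ge\theta$ for all $k\ne j$. For budgets $a$ near $\alpha$, at most one threshold can be below $\theta$, so at least one block is included. Giving the whole budget to one score is then optimal, and
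$$\mathcal L^*(a)=\chi(1-a)+(1-\epsilon)V_0/K.$$

Let $s_1>\dots>s_n$ be the hold-out values of $\sigma$. With probability tending to one, the number exceeding $\theta$ lies strictly between $r/2$ and $r$. On this event, for any candidate, every feasible $\mathbf t$ in (1) has $\min_kt_k\ge s_{r+1}$ and at most one coordinate below $\theta$. In particular, all candidates outside the blocks with $\sigma\le s_{r+1}$ are retained.

Now consider a candidate $(x,y)\in\mathcal N_j$ with $j\ge1$ and $|\mathcal N_x|>0$. The vector with $t_j=s_{r+1}$ and all other coordinates equal to $s_1$ is feasible, and it includes one block. Suppose instead that a feasible vector has $t_k<\theta$ for some $k\ne j$. The candidate uses one exceedance, so $t_k\ge s_r>s_{r+1}$. This vector also includes one block, and its set is strictly larger on the section of $\mathcal N_0$ at $x$. It cannot be a minimizer. Hence the fit has $t_k\ge\theta$ for all $k\ne j$, and the candidate is retained.

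Since $s_{r+1}\to1-\alpha$ in probability, we conclude that
$$\liminf_n\mathbb E|\widehat C^{\rm f}|\ge\chi(1-\alpha)+(1-\epsilon)V_0,$$
which is the stated bound.

If $V_0>0$, the same comparison shows that the tuning step of COLA-s gives all available ranks to one score with probability tending to one. After calibration, one threshold tends to $1-\alpha$ and the others exceed $\theta$ with probability tending to one. Thus $\mathbb E|\widehat C^{\rm s}|\to\mathcal L^*$. ∎

### A.4 Proof of Theorem 4

We use the level coordinates of Section A.2. Define
$$g_{\mathbf u}=wI_{\mathbf u}+\lambda c_{\mathbf u},\qquad\Phi(\mathbf u)=P(g_{\mathbf u}-g_{\boldsymbol\alpha^*})=\mathcal L(\mathbf u)-\mathcal L^*+\lambda(\mathbf 1^\top\mathbf u-\alpha).$$
An admissible displacement $\mathbf v$ is nonnegative outside $\mathcal A$. Hence
$$\mathrm{dist}(\mathbf v,\mathcal H)\lesssim\boldsymbol\gamma^\top\mathbf v+|\mathbf 1^\top\mathbf v|.\tag{6}$$
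By Assumption 2(b) and (6), there are $c_0,C_1,\delta_0>0$ such that
$$\Phi(\boldsymbol\alpha^*+\mathbf v)\ge\tfrac12\boldsymbol\gamma^\top\mathbf v+c_0\|\mathbf v\|^2-C_1(\mathbf 1^\top\mathbf v)^2\quad\text{for }\|\mathbf v\|\le\delta_0.\tag{7}$$
We take $\delta_0<\min_{k\in\mathcal A}\alpha_k^*$, and small enough for Assumption 2(c) to apply. For $a\in\{\ell,c,g\}$ and admissible $\mathbf h$, let
$$\mathbb Z_N^a(\mathbf h)=N^{2/3}\nu_N\big(a_{\boldsymbol\alpha^*+N^{-1/3}\mathbf h}-a_{\boldsymbol\alpha^*}\big).$$
Two lemmas are needed. Their proofs follow that of the theorem.

**Lemma 2.**

*(i) The variable $\Xi_N=\max_a\sup_{\|\mathbf h\|\le\delta_0N^{1/3}}|\mathbb Z_N^a(\mathbf h)|/(1+\|\mathbf h\|)$ is bounded in every $L^p$, uniformly in $N$.*

*(ii) On bounded sets, $\mathbb Z_N^\ell\to0$ uniformly in probability, and $\mathbb Z_N^c$ and $\mathbb Z_N^g$ are asymptotically equicontinuous.*

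*(iii) Every subsequence has a further subsequence along which $(\mathbb Z_N^c,\mathbb Z_N^g)$ converges in law, locally uniformly on $\mathcal H$, to $(\mathbb B,\mathbb G)$. Here $\mathbb G$ is a continuous centered Gaussian process independent of $\mathbb B$.*

**Lemma 3.** *The minimizer $\boldsymbol\tau$ is almost surely unique and has moments of all orders. Moreover, $\mathbb E\boldsymbol\tau=0$, $\kappa>0$ and $\lambda\mathbb E\,\mathbb B(\boldsymbol\tau)=-4\kappa$.*

*Proof of Theorem 4.* In Steps 1–3, $N$ is a generic sample size. The vector $\widehat{\mathbf u}$ denotes the levels of either the fit (1) or the COLA-e fit on $N$ observations.

**Step 1: a basic inequality.** With $\widehat{\boldsymbol\alpha}\in\Theta$ the selected allocation, both fits satisfy
$$|P_N(U_k<\widehat u_k)-\widehat\alpha_k|\le2/N,\qquad|P_Nc_{\widehat{\mathbf u}}-\alpha|\le2K/N.\tag{8}$$
They also satisfy $P_N\ell_{\widehat{\mathbf u}}\le P_N\ell_{\mathbf u}$ whenever $NP_Nc_{\mathbf u}\le\alpha N-K$. To see this, choose an allocation with $\alpha_k\ge P_N(U_k<u_k)+1/N$ for every $k$. Under either rule its levels are at least $\mathbf u$.

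Let $D_N=2K/N+\sum_k\sup_u|\nu_N\mathbb 1\{U_k<u\}|$. By Lemma 1, $d_N=N^{1/3}D_N\to0$ in every $L^p$. Put $\widehat{\mathbf v}=\widehat{\mathbf u}-\boldsymbol\alpha^*$. By (8), $|\mathbf 1^\top\widehat{\mathbf v}|\le D_N$.

Assume without loss of generality that $1\in\mathcal A$, and fix $\mathbf h\in\mathcal H$. For large $N$, on the event $D_N\le\delta_0/2$, consider
$$\mathbf u=\boldsymbol\alpha^*+N^{-1/3}\mathbf h+s\mathbf e_1,\qquad|s|\le D_N.$$
As $s$ increases, $NP_Nc_{\mathbf u}$ moves in unit steps from at most $\alpha N-2K$ to at least $\alpha N+2K$. Let $\mathbf u(\mathbf h)$ be a point at which it equals $\lfloor\alpha N\rfloor-K$.

The empirical budgets of $\widehat{\mathbf u}$ and $\mathbf u(\mathbf h)$ differ by $O(1/N)$. Adding $\lambda$ times these budgets to $P_N\ell_{\widehat{\mathbf u}}\le P_N\ell_{\mathbf u(\mathbf h)}$ gives
$$\Psi_N(\widehat{\mathbf u})\le\Psi_N(\mathbf u(\mathbf h))+O(1/N),\tag{9}$$
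where
$$\Psi_N(\mathbf u)=\Phi(\mathbf u)+\nu_N(\ell_{\mathbf u}-\ell_{\boldsymbol\alpha^*})+\lambda\nu_N(c_{\mathbf u}-c_{\boldsymbol\alpha^*}).$$

**Step 2: moment bounds.** Suppose that $D_N\le\eta$ and $\sup_{\mathbf u}|\nu_N\ell_{\mathbf u}|\le\eta$, where $\eta\le\delta_0/2$. Then
$$\mathcal L(\widehat{\mathbf u})\le\mathcal L(\mathbf u(0))+2\eta,\qquad\|\mathbf u(0)-\boldsymbol\alpha^*\|\le\eta,\qquad|\mathbf 1^\top\widehat{\mathbf v}|\le\eta.$$
For a sufficiently small fixed $\eta$, continuity, compactness and uniqueness of $\boldsymbol\alpha^*$ force $\|\widehat{\mathbf v}\|\le\delta_0$. By Lemma 1, the supposed event fails with probability $O(N^{-p})$ for every $p$.

Put $\widehat{\mathbf h}=N^{1/3}\widehat{\mathbf v}$ and $\zeta_N=N^{2/3}\boldsymbol\gamma^\top\widehat{\mathbf v}\ge0$. On that event, (7) and (9) with $\mathbf h=0$ imply
$$\zeta_N+\|\widehat{\mathbf h}\|^2\lesssim\Xi_N(1+\|\widehat{\mathbf h}\|+d_N)+d_N^2+1.$$
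Off the event, $\zeta_N$, $\widehat{\mathbf h}$, $\mathbb Z_N^c(\widehat{\mathbf h})$ and $\mathbb Z_N^g(\widehat{\mathbf h})$ are deterministically $O(N^{2/3})$. By Lemma 2(i), all four are therefore bounded in every $L^p$.

**Step 3: the limit.** Let $\bar{\mathbf h}$ be the projection of $\widehat{\mathbf h}$ onto $\mathcal H$. By (6), $\|\widehat{\mathbf h}-\bar{\mathbf h}\|\lesssim N^{-1/3}\zeta_N+d_N\to0$ in probability. Multiply (9) by $N^{2/3}$ and use Lemma 2(ii). For each $\mathbf h\in\mathcal H$, this gives
$$\zeta_N+\tfrac12\bar{\mathbf h}^\top H\bar{\mathbf h}+\lambda\mathbb Z_N^c(\bar{\mathbf h})\le\tfrac12\mathbf h^\top H\mathbf h+\lambda\mathbb Z_N^c(\mathbf h)+o_p(1).$$

By tightness, every subsequence has a further subsequence along which $(\zeta_N,\bar{\mathbf h},\mathbb Z_N^c,\mathbb Z_N^g)$ converges in law to some $(\zeta,\boldsymbol\tau',\mathbb B,\mathbb G)$. The limiting inequality holds on a countable dense subset of $\mathcal H$, and hence everywhere by continuity. Since $\zeta\ge0$, it forces $\zeta=0$ and $\boldsymbol\tau'=\boldsymbol\tau$.

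Step 2 gives convergence of expectations. Furthermore, $\mathbb E\,\mathbb G(\boldsymbol\tau)=0$, because $\boldsymbol\tau$ is a function of $\mathbb B$ and $\mathbb G$ is centered and independent of $\mathbb B$. With Lemma 3, we obtain along the full sequence
$$N^{2/3}\mathbb E\Phi(\widehat{\mathbf u})\to\kappa,\qquad\mathbb E\,\mathbb Z_N^c(\widehat{\mathbf h})\to-4\kappa/\lambda,\qquad\mathbb E\,\mathbb Z_N^g(\widehat{\mathbf h})\to0,\qquad\mathbb E\zeta_N\to0.\tag{10}$$

**Step 4: COLA-e and COLA-f.** By (8), (10) and $\mathbb E\nu_Nc_{\boldsymbol\alpha^*}=0$,
$$\mathbb E[\mathbf 1^\top\widehat{\mathbf u}]-\alpha=-N^{-2/3}\mathbb E\,\mathbb Z_N^c(\widehat{\mathbf h})+O(1/N)\sim(4\kappa/\lambda)N^{-2/3}.$$
It follows that
$$\mathbb E\mathcal L(\widehat{\mathbf u})-\mathcal L^*=\mathbb E\Phi(\widehat{\mathbf u})-\lambda\big(\mathbb E[\mathbf 1^\top\widehat{\mathbf u}]-\alpha\big)\sim-3\kappa N^{-2/3}.$$
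For the COLA-e fit on $n$ observations, these are the two claims about COLA-e.

For the fit (1), Proposition 1 and (8) give
$$\mathbb E|\widehat C^{\rm f}|=\mathbb EP_Ng_{\widehat{\mathbf u}}-\lambda\alpha+O(1/N)=\mathcal L^*+\mathbb E\Phi(\widehat{\mathbf u})+N^{-2/3}\mathbb E\,\mathbb Z_N^g(\widehat{\mathbf h})+O(1/N).$$
The claim about COLA-f follows from (10).

**Step 5: splitting.** Apply Steps 1–3 to each block, of size $m=n_{\rm tu}/b$. By (8), $\|\widehat{\boldsymbol\alpha}-\widehat{\mathbf u}\|\le D_m$. Thus $m^{1/3}(\widehat{\boldsymbol\alpha}-\boldsymbol\alpha^*)$ converges in law to $\boldsymbol\tau$ and is bounded in every $L^p$. For $k\notin\mathcal A$, (8) also gives
$$m^{2/3}\widehat\alpha_k=m^{2/3}\widehat u_k+\mathbb Z_m^c(\widehat h_k\mathbf e_k)+O(m^{-1/3}).$$
This tends to zero in $L^1$, by (10) and Lemma 2(i)–(ii). The average allocation $\bar{\boldsymbol\alpha}$ therefore satisfies $\mathbb E\boldsymbol\gamma^\top(\bar{\boldsymbol\alpha}-\boldsymbol\alpha^*)=o(m^{-2/3})$. Also, $\mathbf 1^\top(\bar{\boldsymbol\alpha}-\boldsymbol\alpha^*)=0$.

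Given $\bar{\boldsymbol\alpha}$, the calibrated level $\tilde u_k$ is a uniform order statistic of rank $\lfloor\bar\alpha_k(n_{\rm cal}+1)\rfloor$, or zero if the rank is zero. Hence
$$\mathbb E[\tilde{\mathbf u}\mid\bar{\boldsymbol\alpha}]=\bar{\boldsymbol\alpha}+O(1/n_{\rm cal}),\qquad\mathbb E\|\tilde{\mathbf u}-\bar{\boldsymbol\alpha}\|^2=O(1/n_{\rm cal}).$$
Both errors are $o(m^{-2/3})$. So the linear terms in Assumption 2(b), evaluated at $\mathbf v=\tilde{\mathbf u}-\boldsymbol\alpha^*$, have expectation $o(m^{-2/3})$.

The remaining terms are bounded globally by a constant times $\|\mathbf v\|^2$. The vector $m^{1/3}\mathbf v$ has uniformly integrable squared norm and converges in law to the mean $\bar{\boldsymbol\tau}$ of $b$ independent copies of $\boldsymbol\tau$. Since $\mathbb E\boldsymbol\tau=0$,
$$m^{2/3}\big(\mathbb E\mathcal L(\tilde{\mathbf u})-\mathcal L^*\big)\to\tfrac12\mathbb E[\bar{\boldsymbol\tau}^\top H\bar{\boldsymbol\tau}]=\kappa/b.$$
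Substituting $m=n_{\rm tu}/b$ completes the proof. ∎

*Proof of Lemma 2.* Let $1\le R\le\delta_0N^{1/3}$ and $\delta=RN^{-1/3}$. For $\|\mathbf h\|\le R$, the increments of $c$ and $g$ are bounded and vanish outside
$$\Sigma=\bigcup_k\{|U_k-\alpha_k^*|\le\delta\}.$$
Since $P(\Sigma)\le2K\delta$ and $N\delta\ge1$, binomial moment bounds give $\|P_N(\Sigma)^{1/2}\|_p\lesssim\sqrt\delta$. Lemma 1, with $\phi=\mathbb 1_\Sigma$ and $\phi=w\mathbb 1_\Sigma$, yields
$$\Big\|\sup_{\|\mathbf h\|\le R}|\mathbb Z_N^a(\mathbf h)|\Big\|_p\lesssim\sqrt R,\qquad a\in\{c,g\}.$$
The increments of $\ell$ form a Lipschitz parametric class with envelope $O(\delta)$. For this class, VW, Theorem 2.14.1, gives the bound $O(RN^{-1/6})$, which is also $O(\sqrt R)$. Summing over dyadic $R$ proves (i). Keeping $R$ fixed proves the first part of (ii).

For $a\in\{c,g\}$, write $\mathbb Z_N^a(\mathbf h)=\sqrt N\nu_Nf_{N,\mathbf h}$. On $\|\mathbf h\|\le R$, these classes have uniformly polynomial covering numbers and an envelope of order $N^{1/6}\mathbb 1_\Sigma$. The envelope has bounded second moment and is $o(\sqrt N)$. Moreover,
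$$P(f_{N,\mathbf h}-f_{N,\mathbf h'})^2\lesssim\|\mathbf h-\mathbf h'\|.$$
Under these conditions, VW, Theorem 2.11.22, gives asymptotic equicontinuity. The joint covariance functions are locally bounded and equicontinuous, so they converge along subsequences. The Lindeberg theorem then gives jointly Gaussian limits.

It remains to compute covariances on $\mathcal H$. For $k\in\mathcal A$, let $\Delta_k^a(s)=a_{\boldsymbol\alpha^*+s\mathbf e_k}-a_{\boldsymbol\alpha^*}$. By Assumption 2(d), outside an event of probability $o(\delta)$, at most one active $U_k$ is within $\delta$ of $\alpha_k^*$. There, the increment in a direction $\mathbf v\in\mathcal H$ with $\|\mathbf v\|\le\delta$ equals $\sum_k\Delta_k^a(v_k)$, and products of terms with different $k$ vanish.

Now $\Delta_k^c(s)$ is $\mathrm{sign}(s)$ times the indicator that $U_k$ lies between $\alpha_k^*$ and $\alpha_k^*+s$, and
$$\Delta_k^g(s)=\Big(\lambda-w\prod_{j\ne k}\mathbb 1\{U_j\ge\alpha_j^*\}\Big)\Delta_k^c(s).$$
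Therefore $\Delta_k^a(s)\Delta_k^c(s')$ vanishes if $ss'\le0$. Otherwise it equals $\mathrm{sign}(s)\Delta_k^a(s'')$, where $s''$ is whichever of $s,s'$ is closer to zero. Finally,
$$P\Delta_k^c(s)=s,\qquad P\Delta_k^g(s)=\Phi(\boldsymbol\alpha^*+s\mathbf e_k)=O(s^2).$$
Products of means are $O(\delta^2)$. After multiplication by $N^{1/3}$, the covariance of $\mathbb Z_N^c$ thus tends to that of $\mathbb B$, and its cross-covariance with $\mathbb Z_N^g$ tends to zero. This proves (iii). ∎

*Proof of Lemma 3.* The variable $\Xi=\sup_{\mathbf h}|\mathbb B(\mathbf h)|/(1+\|\mathbf h\|)$ has moments of all orders, by Brownian scaling over dyadic shells. Hence a minimizer exists, and $\|\boldsymbol\tau\|^2\lesssim\Xi(1+\|\boldsymbol\tau\|)$ gives its moments.

A continuous Gaussian process on a $\sigma$-compact metric space, with nondegenerate increments, almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). The symmetry $\mathbf h\mapsto-\mathbf h$ then gives $\mathbb E\boldsymbol\tau=0$. At any fixed $\mathbf h\ne0$ the objective is negative with positive probability, so $\kappa>0$.

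For $s>0$, let
$$\mu(s)=\mathbb E\min_{\mathbf h\in\mathcal H}\{\tfrac s2\mathbf h^\top H\mathbf h+\lambda\mathbb B(\mathbf h)\}.$$
Substituting $\mathbf h=s^{-2/3}\mathbf h'$ gives $\mu(s)=s^{-1/3}\mu(1)$. Evaluating the objective at $\boldsymbol\tau$ gives $\mu(s)\le\mu(1)+(s-1)\kappa$, with equality at $s=1$. Hence $\kappa=\mu'(1)=-\mu(1)/3$. Since $\mu(1)=\kappa+\lambda\mathbb E\,\mathbb B(\boldsymbol\tau)$, the last claim follows. ∎

### A.5 Proof of Theorem 5

For $k=1,2$, we have $P(S_k>5)\ge0.06>\alpha/2$ and
$$P(S_k>t)=0.07+0.06(3-t)+\epsilon(12-2t),\qquad2\le t\le3.$$
The common $(1-\alpha)$ quantile $t^*$ thus lies in $(2,3)$, where both scores have constant density $f=0.06+2\epsilon$.

Suppose that $\max(t_1,t_2)\ge5$. If $\min(t_1,t_2)\le3$, the shorter interval lies inside both the longer interval and the window, so $\ell(x,\mathbf t)=2\min(t_1,t_2)$ for both values of $x$. Otherwise $\ell(x,\mathbf t)\ge6$. Every allocation gives at most $\alpha/2$ to one score, so $\mathcal L^*=2t^*$.

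Let $\widehat q_k$ be the $(r+1)$-th largest of the $N$ values of $S_k$. Outside an event of exponentially small probability, each score has more than $r/2$ values above $5$, and $\widehat q_k\in(2,3)$. The preceding comparison then applies to (1). The fitted set is $\{S_{\widehat k}\le\widehat q_{\widehat k}\}$, where $\widehat k$ minimizes $\widehat q_k$.

**COLA-s.** By the same comparison, outside an exponentially unlikely event, the tuning step returns an allocation within $O(1/n)$ of a vertex of $\Theta$. The calibrated level of the selected score has conditional mean $\alpha+O(1/n)$. With exponentially high probability, this level lies in the range where the quantile function is affine and the other threshold exceeds $5$. The expected size is therefore $2t^*+O(1/n)$.

**COLA-f with $\epsilon>0$.** Here $w$ is bounded. On the event above,
$$f(\widehat q_k-t^*)=\nu_N\mathbb 1\{S_k>\widehat q_k\}+O(1/N).$$
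Proposition 1 gives
$$\sqrt N\big(\mathbb E|\widehat C^{\rm f}|-2t^*\big)=\mathbb E\Big[\sqrt N\nu_N\Big(\frac2f\mathbb 1\{S_{\widehat k}>\widehat q_{\widehat k}\}+w\mathbb 1\{S_{\widehat k}\le\widehat q_{\widehat k}\}\Big)\Big]+o(1).$$

Let $(G_k,W_k)_{k=1,2}$ be the joint Gaussian limit of $\sqrt N\nu_N$ applied to $\mathbb 1\{S_k>t^*\}$ and $w\mathbb 1\{S_k\le t^*\}$. The two oracle sets differ only at $x=1$, on labels of total length $4$. This region has probability $4\epsilon$, and $w=1/(2\epsilon)$ on it. Hence
$$\mathrm{Var}(G_1-G_2)=4\epsilon,\qquad W_1-W_2=-\frac{G_1-G_2}{2\epsilon}.$$

The function classes involved are bounded VC classes, so their empirical processes are asymptotically equicontinuous. Since $G_1\ne G_2$ almost surely, the variable in brackets converges in law to $(2/f)G_{k^*}+W_{k^*}$, where $k^*$ minimizes $G_k$. It is uniformly integrable by Lemma 1. Subtracting the centered variable $(2/f)G_2+W_2$, we find that the limiting expectation is
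$$\Big(\frac2f-\frac1{2\epsilon}\Big)\mathbb E\min(G_1-G_2,0)=\Big(\frac1{2\epsilon}-\frac2f\Big)\frac{2\sqrt\epsilon}{\sqrt{2\pi}}=\frac{0.03-\epsilon}{0.03+\epsilon}\cdot\frac1{\sqrt{2\pi\epsilon}}.$$

**COLA-f with $\epsilon=0$.** Now $t^*=5/2$, and every observed score above $3/2$ comes from $X=0$, where $S_1=S_2$. With probability tending to one, the two scores share their $r+1$ largest hold-out values $s_1>\dots>s_{r+1}$, with $s_r,s_{r+1}\in(2,3)$ and more than $r/2$ values above $5$. The description of the fit given above then holds for every candidate.

Consider a candidate with $\min_kS_k\le s_{r+1}$. If both of its scores are at most $s_{r+1}$, it is retained. If exactly one is, that score keeps $\widehat q_k=s_{r+1}$, while the other quantile strictly increases. The score that covers the candidate is then selected, and the candidate is again retained.

Thus $\widehat C^{\rm f}$ contains the union of the two intervals of radius $s_{r+1}$. This union has length $2s_{r+1}$ at $x=0$ and $2s_{r+1}+2$ at $x=1$. Since $s_{r+1}\to5/2$ in probability, $\liminf_n\mathbb E|\widehat C^{\rm f}|\ge6$. ∎
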